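# The Minimax Regret of Adversarial Contextual MDPs for Every Transition Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The OMG-CMDP! algorithm of Levy, Cohen, Cassel and Mansour reduces adversarial Contextual MDPs to online regression. Its regret is $\mathrm{poly}(H)\sqrt{|S||A|TR}$, where $R$ is the regret of the regression oracles. We determine how far this bound can be improved on each individual transition kernel. We attach to every kernel $P$ a concave *coverage profile* $g_P$, and prove that the optimal regret on $P$ is $\max_\lambda\min\{Tg_P(\lambda),R/\lambda\}$ up to a factor $O(H)$, for all $T$. For every layered kernel and all large $T$, it is $\sqrt{C_PTR}$ up to universal constants, where $C_P$ is the coverability of $P$. A weighted log-barrier attains these rates, and extends to unknown context-dependent dynamics. Finally, under the randomized Exponential Time Hypothesis, no efficient algorithm attains them: every polynomial-time learner has linear regret over $|S|^{1-\epsilon}$ episodes on kernels for which $|S|^{O(\epsilon)}$ episodes suffice.

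## 1. Introduction

In an adversarial Contextual Markov Decision Process (CMDP), each episode begins with an arbitrary context, which determines the rewards and dynamics of a small MDP. Since a context may never repeat, the learner must generalize. It does so through online regression oracles, as in the contextual bandit reduction of Foster and Rakhlin (2020).

Levy et al. (2023) showed that one concave program per episode is enough. Their algorithm maximizes the estimated value plus a log-barrier over occupancy measures. Its regret over $T$ episodes of horizon $H$ is $\widetilde O(H^{2.5}\sqrt{|S||A|T(R+H)})$.

The factor $\sqrt{|S||A|}$ is necessary on specially built kernels (Levy and Mansour, 2023; Levy et al., 2026). Those examples say nothing about the kernel that a learner actually faces. We ask for the best possible regret on each kernel, and whether an efficient algorithm can attain it.

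**Contributions.**

1. We prove a regret lower bound for *every* kernel and *every* $T$, and match it with a weighted log-barrier (Theorem 5). The bounds differ by a factor $O(H)$. They differ only by a universal constant if every action has a duplicate, or if the kernel is layered and $T$ is large. A companion lower bound covers learners that know the reward class (Theorem 7).
2. With unknown context-dependent dynamics, the algorithm adapts to the profiles of the true kernels (Theorem 8).
3. We show that efficient algorithms cannot match these rates (Theorem 10). On some kernels that can be learned in $|S|^{O(\epsilon)}$ episodes, they need nearly as many episodes as the worst-case bound of Levy et al. (2023) prescribes.

**Comparison with Levy et al. (2023).** We use their protocol and oracles, and we build on their analysis of the barrier through first-order optimality. Their barrier gives all coordinates equal weight. This can cost a factor $\sqrt{|S|}$ under every tuning (Proposition 9). We choose the weights by a linear program. The dual of the same program supplies the hard rewards for the lower bound, which is why the two bounds meet.

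**Additional Related Literature.** Levy et al. (2026) give the strongest worst-case CMDP lower bounds that we know of. One of their constructions is a contextual form of apple tasting (Helmbold et al., 2000). Ours also charges the learner for testing an option, but must do so inside a kernel that we cannot design.

Foster et al. (2021) bound the regret of general model classes through the decision-estimation coefficient, the value of a game over models. The profile can be viewed as an explicit, reward-free counterpart for a fixed kernel.

Coverability is due to Xie et al. (2023), and has a bandit precursor in McMahan and Streeter (2009). Amortila et al. (2024) prove upper bounds through a smoothed variant. Eldowa et al. (2024) bound regret by a capacity of the policy set, with nearly matching lower bounds for three families of policy sets. Zhu and Mineiro (2022) weight bandit exploration by a base measure.

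The computational separations of Kane et al. (2022) and Golowich et al. (2024) concern exponentially large state or observation spaces. Boone and Maillard (2025) show that an asymptotic instance-dependent regret bound is hard to compute. Our hardness result concerns learning itself, with the kernel given as a table. It uses the hashing idea of Marx (2013) for monotone circuits (see also Guruswami et al., 2026), and expansion in the spirit of Umans (1999).

## 2. Preliminaries: Episodic MDPs and Their Coverage Profile

An MDP has finite state and action sets $S,A$ with $|A|\ge2$, a start state $s_0$, a horizon $H$, a kernel $P$, and mean rewards $f:X\to[0,1]$, where $X=S\times A$. Policies are Markov and may be stochastic and non-stationary.

Let $q_h(x\mid\pi,P)$ be the probability that $\pi$ plays the pair $x$ at step $h\in\{0,\dots,H-1\}$. These occupancy measures form a polytope $\mu(P)$. Each $q\in\mu(P)$ is realized by the policy $\pi_h(a\mid s)\propto q_h(s,a)$. We write $d^\pi_P=\sum_hq_h$ for the expected visit counts, so the value of $\pi$ is $\langle d^\pi_P,f\rangle$. The optimal value is $V^\star(f)$, and history-dependent policies do not exceed it. For a vector $v$ and $J\subseteq X$, let $v(J)=\sum_{x\in J}v(x)$.

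A kernel is *layered* if each state can occur at only one step. It has *duplicate actions* if for every $(s,a)$ there is $a'\ne a$ with $P(\cdot\mid s,a')=P(\cdot\mid s,a)$. Define
$$\rho(x)=\max_\pi d_P^\pi(x),\qquad C_P=\sum_x\rho(x)\in[H,H|X|].$$
For a layered kernel, $C_P$ is the sum of the coverability coefficients of its layers.

**Definition 1 (Coverage profile).** For $\lambda\in[0,1]$ and weights $w:X\to[0,\infty)$, let
$$\mathrm{cost}_{P,\lambda}(w)=\lambda\|w\|_1+\max_\pi\sum_x\big(d^\pi_P(x)-w(x)\big)_+,\qquad g_P(\lambda)=\min_{w}\mathrm{cost}_{P,\lambda}(w).$$

**Lemma 2 (Dual form).** *We have*
$$g_P(\lambda)=\max_\nu\ \mathbb E_{(\pi,J)\sim\nu}\big[d_P^\pi(J)\big],\tag{1}$$
*where $\nu$ ranges over distributions of a policy $\pi$ and a set $J\subseteq X$ such that $\Pr[x\in J]\le\lambda$ for all $x$. Some maximizer has at most $|X|+1$ atoms. The function $g_P$ is continuous, concave and nondecreasing, and*
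$$\lambda H\le g_P(\lambda)\le\min\{H,\lambda C_P\}.$$
*Moreover, $g_P(\lambda)=\lambda C_P$ for $\lambda\le1/|X|$.*

**Proof.** Definition 1 is the linear program of minimizing $\lambda\|w\|_1+z$ subject to $z+w(J)\ge d^\pi_P(J)$ for all $J$ and all deterministic $\pi$. Its dual is (1), which has $|X|+1$ constraints besides nonnegativity. The optimal value is piecewise linear, concave and nondecreasing in $\lambda$.

The choices $w=0$ and $w=\rho$ give the upper bounds. Taking $J=X$ with probability $\lambda$, and $J=\emptyset$ otherwise, gives the lower bound. For $\lambda\le1/|X|$, take each singleton $\{x\}$ with probability $\lambda$, paired with a policy attaining $\rho(x)$. ∎

Our rate is
$$\Phi_P(T,R)=\max_{0<\lambda\le1}\min\{Tg_P(\lambda),\,R/\lambda\}.$$
It satisfies $\Phi_P(\kappa T,R)\ge\kappa\Phi_P(T,R)$ for $\kappa\le1$. By Lemma 2, $\Phi_P(T,R)\le\sqrt{C_PTR}$. Equality holds, at $\lambda=\sqrt{R/(C_PT)}$, once $C_PT\ge|X|^2R$.

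## 3. Problem Setup: Adversarial Contextual MDP

Each context $c$ determines a kernel $P^c_\star$ and mean rewards $f_\star(c,\cdot)$.

**Interaction protocol.** In episode $t$, the adversary reveals a context $c_t$. The learner commits to a policy $\pi_t$, possibly at random, and observes the resulting trajectory with its rewards in $[0,1]$. The regret $\mathcal R_T$ is the sum over episodes of the optimal value minus the value of $\pi_t$.

### 3.1 Assumptions

**Assumption 3 (Realizability and oracles).** There are classes $\mathcal F\ni f_\star$ and $\mathcal P\ni P_\star$. Before episode $t$, two oracles output a reward function $\hat f_t$ with values in $[0,1]$ and a context-dependent kernel $\widehat P_t$. On every sequence of trajectories, their total square loss and log loss exceed those of the best members of $\mathcal F$ and $\mathcal P$ by at most $R^{\rm sq}$ and $R^{\log}$, respectively.

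Let $d_t$ be the visit counts of $\pi_t$ under the true kernel. Let $\Delta_t(x)\in[0,2]$ be the squared Hellinger distance $\sum_{s'}\big(\sqrt{P^{c_t}_\star(s'\mid x)}-\sqrt{\widehat P_t^{c_t}(s'\mid x)}\big)^2$. Define
$$e^{\rm sq}_t=\big\langle d_t,(\hat f_t-f_\star)^2(c_t,\cdot)\big\rangle,\qquad e^{\log}_t=\langle d_t,\Delta_t\rangle.$$
Taking expectations in Assumption 3, and bounding squared Hellinger distance by KL divergence, gives
$$\mathbb E\sum_te_t^{\rm sq}\le R^{\rm sq},\qquad\mathbb E\sum_te_t^{\log}\le R^{\log}.\tag{2}$$

A *reduction* is a learner that sees contexts, trajectories and oracle outputs, but has no other access to $\mathcal F$. Suppose all contexts share a known kernel $P$. We let $\mathrm{Opt}_P(T,R)$ be the smallest expected regret that a reduction can guarantee over all reward classes, all adversaries, and all oracles with $R^{\rm sq}\le R$.

The square loss of an episode is $\frac1{2H}$-exp-concave. Hence exponential weights gives an oracle with $R^{\rm sq}=2H\ln|\mathcal F|$ for every finite class.

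Only Theorem 10 uses the next assumption. It follows from the randomized Exponential Time Hypothesis by the reduction of Chen et al. (2006).

**Assumption 4 (Hardness of clique).** There is no constant $c$ such that, for every $k$, the $k$-Clique problem on $n$ vertices has a bounded-error randomized algorithm with running time $O_k(n^c)$.

## 4. Algorithm and Main Results

---

**Algorithm 1: Weighted log-barrier**

**Inputs:** $\lambda\in(0,1]$, a scale $\beta\ge1$, and a mixing rate $\omega$.

For $t=1,\dots,T$:

1. Observe $c_t$, and set $\hat f=\hat f_t(c_t,\cdot)$ and $\widehat P=\widehat P_t^{c_t}$.
2. Find weights $w$ minimizing $\mathrm{cost}_{\widehat P,\lambda}$, and a maximizer $\nu$ of (1) for $\widehat P$.
3. Writing $d=\sum_hq_h$, solve
$$\hat q\in\arg\max_{q\in\mu(\widehat P)}\ \langle d,\hat f\rangle+\beta\lambda\sum_{x:\,w(x)>0}w(x)\ln d(x).\tag{3}$$
4. Let $\bar q=\mathbb E_{\nu}[q(\cdot\mid\pi,\widehat P)]$, and play the policy of $(1-\omega)\hat q+\omega\bar q$.
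5. Pass the trajectory to the oracles.

---

Optimal weights vanish on unreachable pairs, so (3) has a finite maximum. When the kernel is known, we use $\widehat P=P$, $\beta=1$ and $\omega=0$.

**Theorem 5 (Minimax regret of every kernel).** *For every kernel $P$, every $T\ge1$ and every $R\ge2H$,*
$$\tfrac1{16}\,\Phi_P(\kappa T,R)\ \le\ \mathrm{Opt}_P(T,R)\ \le\ \tfrac52\,\Phi_P(T,R).$$
*The upper bound is attained by Algorithm 1. In the lower bound one may take:*

- *(a) $\kappa=1/(4H)$, for any $P$;*
- *(b) $\kappa=1/4$, if $P$ has duplicate actions;*
- *(c) $\kappa=1/4$, if $P$ is layered and $T/R$ exceeds a threshold depending on $P$.*

**Corollary 6.** *For every layered kernel, every $R\geq 2H$ and all large enough $T$,*
$$\tfrac1{32}\sqrt{C_PTR}\le\mathrm{Opt}_P(T,R)\le\tfrac52\sqrt{C_PTR}.$$
*For an arbitrary kernel, $\mathrm{Opt}_P(T,R)\ge\frac1{32}\sqrt{C_PTR/H}$ whenever $T\ge4|X|^2R$.*

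For smaller $T$, coverability does not determine the regret. Suppose the first transition leads with probability $\zeta$ to a binary tree with $n$ leaves, in which actions select children, and otherwise to a sink. Definition 1 and Lemma 2 give $g_P(\lambda)=\widetilde\Theta(\lambda+\zeta\min\{1,\lambda n\})$. For $2H\le R\le T$, the optimal regret is therefore
$$\widetilde\Theta\Big(\sqrt{TR}+\min\big\{\zeta T,\sqrt{\zeta nTR}\big\}\Big).$$
It grows as $\sqrt T$, then linearly, and then as $\sqrt T$ again.

Giving the learner direct access to the class changes the rate by at most powers of $H$ and logarithms.

**Theorem 7 (Known finite classes).** *Let $\kappa$ be as in case (a) or (b), and let $1\le L\le T$ be an integer. There is a class with $\ln|\mathcal F|\le L\ln(2T|X|)$ such that every learner, even one that knows $P$ and $\mathcal F$, has $\mathbb E\mathcal R_T\ge\frac1{16}\Phi_P(\kappa T,L)$ for some $f_\star\in\mathcal F$.*

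The upper bound extends to the full setting of Levy et al. (2023).

**Theorem 8 (Unknown dynamics).** *Under Assumption 3, Algorithm 1 with $\beta=2H$ and $\omega=\lambda\le1/2$ satisfies*
$$\mathbb E\mathcal R_T\le7H\,\mathbb E\sum_{t=1}^Tg_{P_\star^{c_t}}(\lambda)+\frac{2R^{\rm sq}}{H\lambda}+\frac{860H^3R^{\log}}\lambda.$$

Only the true kernels appear here, although the estimated kernels may have much larger profiles. Substituting $g_P(\lambda)\le\lambda H|S||A|$ and tuning $\lambda$ recovers their bound in expectation. The improvement does require changing their algorithm.

**Proposition 9 (Equal weights are suboptimal).** *For every $n$ there is a kernel with $n+2$ states, $|A|=H=2$ and $C_P=4$ on which, for $R\ge4$, OMG-CMDP! has worst-case expected regret $\Omega(\min\{T,\sqrt{nTR}\})$ under every value of its tuning parameter.*

Our last result limits efficient learners. An *$m$-sparse instance* has a single context, a known kernel, and a deterministic reward equal to the indicator of at most $m$ unknown states. This class has an efficient oracle with $R=2H(m\ln|S|+1)$: at each state, run exponential weights on the predictions $1$ and $0$ with prior odds $1:|S|$. A *polynomial-time learner* receives $P,H,m,T$ and runs in time polynomial in $H$, $T$ and the length of the table $P$.

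**Theorem 10 (Computational lower bound).** *Under Assumption 4, for every $\epsilon\in(0,1/4)$ and every polynomial-time learner, there are constants $H,\eta>0$ and arbitrarily large $m$-sparse instances of horizon $H$, with $m,|A|\le|S|^\epsilon$, such that:*

- *(i) $g_P(\lambda)\le|S|^{-\eta}+\lambda|S|^\epsilon$ for all $\lambda$;*
- *(ii) the learner has $\mathbb E\mathcal R_T\ge T/4$ at $T=\lceil|S|^{1-\epsilon}\rceil$.*

By (i), Algorithm 1 has average regret $|S|^{-\Omega(1)}$ on these instances for every $T\ge|S|^{3\epsilon}$. Thus no efficient learner is within a factor $\mathrm{poly}(H)|S|^{o(1)}$ of $\mathrm{Opt}_P$ on all kernels. The exponent in (ii) is optimal as $\epsilon\to0$, since OMG-CMDP! has vanishing average regret at $T=|S|^{1+3\epsilon}$.

## 5. Analysis

The proof of Theorem 5 has two parts. A dual solution of (1) yields rewards that are expensive to discover. A primal solution yields a barrier that discovers any reward at a matching cost. Theorems 7 and 8 and Proposition 9 are proved in Appendix A.

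### 5.1 Hiding Rewards in an Arbitrary Kernel

It is not enough to place reward on a random set $J$, since the learner could search for it at no cost. We must charge for the search, without charging the optimal policy too much for reaching $J$.

**Definition 11 (Trap).** A *$\lambda$-trap* consists of prices $p:X\to[0,\frac12]$ and a random set $J\subseteq X$. Every state must have an action of price zero, and for all $x$,
$$\Pr[x\in J]\le\tfrac14,\qquad2p(x)\Pr[x\in J]\le\lambda.$$
Its rewards are $f_0=\frac12-p$ and $f_J=f_0+2p\,\mathbb 1_J$. Its *gain* is $\mathbb E[V^\star(f_J)]-H/2$.

**Lemma 12 (Existence of traps).** *Let $\lambda\le1/4$. In cases (a) and (b) of Theorem 5 there is a $\lambda$-trap with gain at least $\kappa g_P(\lambda)/2$. It has $p=\frac12\mathbb 1_M$ for a set $M\subseteq X$, and $J$ takes at most $|X|+1$ values. For layered $P$ and all small enough $\lambda$, there is a $\lambda$-trap with gain at least $g_P(\lambda)/8$.*

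**Proof.** For (a) and (b), draw $(\pi,J)$ from a maximizer of (1) with at most $|X|+1$ atoms. We draw $M$ independently and bound the expected gain. Some fixed $M$ then attains the bound. Note that $f_J$ pays $1$ on $M\cap J$, pays $0$ on $M\setminus J$, and pays $\frac12$ elsewhere.

*(a)* Select each pair independently with probability $1/(2H)$. Let $M$ consist of the selected pairs, except at states where all actions were selected. Let $\pi'$ follow $\pi$ until it calls for a pair in $M\setminus J$, and play only outside $M$ from that step on. Every step of $\pi'$ pays at least $\frac12$.

Couple $\pi'$ to a trajectory of $\pi$, and fix a step at which that trajectory plays some $x\in J$. Consider the event that $x$ is selected, while all other pairs on the trajectory and one fixed other action at the state of $x$ are not. Its probability is at least $\frac1{2H}(1-\frac1{2H})^H\ge\frac1{4H}$. On this event $\pi'$ earns $1$ at that step. Summing over steps gives expected gain at least $g_P(\lambda)/(8H)$.

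*(b)* At each state, group the actions by their transition distribution. Leave one uniformly random action of each group outside $M$, and put the rest in $M$. Each pair lies in $M$ with probability at least $1/2$. Let $\pi'$ follow $\pi$, replacing each action in $M\setminus J$ by the free action of its group. The law of the states is unchanged, so the expected gain is at least $g_P(\lambda)/4$.

*Layered kernels.* Ignore unreachable states. Fix an action $a_0$ and let $\rho_{\min}=\min_x\rho(x)\le1$. At a state of step $h$, give $a_0$ price zero and every other action price
$$p_h=\tfrac12(\rho_{\min}/4)^{H-1-h}.$$
For each pair $x$ of positive price, let $J=\{x\}$ with probability $\lambda/(2p(x))$. Otherwise let $J=\emptyset$. This is a $\lambda$-trap if $\lambda\le p_0/(2|X|)$.

Suppose $J=\{x\}$, where $x$ occurs at step $h$. Consider the policy that maximizes the probability of playing $x$, and plays $a_0$ at the other states of step $h$ and at all later steps. Before step $h$ it pays at most $\sum_{h'<h}p_{h'}\le p_h\rho_{\min}/3$. Its value is therefore at least $H/2+\frac23\rho(x)p_h$.

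In a layered kernel $\rho(s,a)$ does not depend on $a$, so the pairs of positive price carry at least half of $C_P$. The gain is at least $\lambda C_P/6\ge g_P(\lambda)/8$. ∎

### 5.2 Regret Lower Bound

**Proof of the lower bound in Theorem 5.** Let $\lambda_\star$ attain $\Phi:=\Phi_P(\kappa T,R)$, and put $\lambda=\lambda_\star/4$. In case (c), $\lambda_\star\to0$ as $T/R\to\infty$. In all cases Lemma 12 gives a $\lambda$-trap. By concavity, its gain satisfies
$$G\ge\kappa g_P(\lambda_\star)/8\ge\Phi/(8T).$$

Draw independent copies $J_1,\dots,J_T$ of $J$. Use contexts $c_t=t$, deterministic rewards $f_\star(t,\cdot)=f_{J_t}$, and $\mathcal F=\{f_\star\}$. The oracle outputs $f_0$ until its cumulative regret first exceeds $R-H$, and outputs $f_\star$ afterwards. One episode adds at most $H$, so its regret is at most $R$ on every sequence.

Let $\tau\le T$ be the number of episodes in which the oracle outputs $f_0$, and let
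$$Z=\mathbb E\sum_{t\le\tau}\langle d_t,p\rangle.$$
The event $\{t\le\tau\}$ is determined before episode $t$. On this event, the learner chooses $\pi_t$ independently of $J_t$. Since $\Pr[x\in J_t]\le1/4$, its value averaged over $J_t$ is at most $H/2-\langle d_t,p\rangle/2$. Later episodes have nonnegative regret, so
$$\mathbb E\mathcal R_T\ge G\,\mathbb E\tau+Z/2.$$

If $\Pr[\tau=T]\ge1/2$, the first term is at least $\Phi/16$.

Otherwise, the oracle's expected regret is at least $(R-H)/2\ge R/4$. Up to episode $\tau$, a visit to $x$ adds $4p(x)^2\Pr[x\in J]\le2\lambda p(x)$ to this regret in expectation. Hence $2\lambda Z\ge R/4$, and $Z/2\ge R/(4\lambda_\star)\ge\Phi/4$.

In both cases some realization of $J_1,\dots,J_T$ gives the claimed bound. ∎

The proof may use a different kernel and trap in each episode. In cases (a) and (b) it therefore applies to every fixed sequence of kernels, with $\sum_tg_{P_t}(\lambda)$ in place of $Tg_P(\lambda)$. This is the sum that appears in Theorem 8.

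### 5.3 Regret Upper Bound

**Lemma 13 (Weighted barrier).** *Let $w\ge0$ vanish on the pairs that are unreachable under $\widehat P$, and let $\hat d$ be the visit counts of a solution of (3). For every policy $\pi$ and every $u:X\to[0,\beta]$,*
$$\langle d^\pi_{\widehat P},\hat f+u\rangle\le\langle\hat d,\hat f\rangle+\beta\,\mathrm{cost}_{\widehat P,\lambda}(w)+\frac{\langle\hat d,u^2\rangle}{4\beta\lambda}.$$

**Proof.** Write $d=d^\pi_{\widehat P}$. First-order optimality gives
$$\langle d-\hat d,\hat f\rangle+\beta\lambda\sum_{x:\,w(x)>0}\frac{w(x)d(x)}{\hat d(x)}\le\beta\lambda\|w\|_1.$$
Split $d=\min\{d,w\}+(d-w)_+$. The second part contributes at most $\beta\sum_x(d-w)_+$ to $\langle d,u\rangle$. The first part vanishes outside the support of $w$. On that support, AM-GM gives
$$\min\{d,w\}\,u\le\sqrt{dw}\,u\le\beta\lambda\frac{wd}{\hat d}+\frac{\hat d\,u^2}{4\beta\lambda}.$$
Adding the three bounds proves the lemma. ∎

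**Proof of the upper bound in Theorem 5.** Apply Lemma 13 to an optimal policy, with $\beta=1$ and $u=|f_\star-\hat f|$. Here $\hat d=d_t$, so the optimal value is at most $\langle d_t,\hat f\rangle+g_P(\lambda)+e_t^{\rm sq}/(4\lambda)$.

Since $u\le\lambda+u^2/(4\lambda)$, we also have $\langle d_t,\hat f\rangle\le\langle d_t,f_\star\rangle+\lambda H+e^{\rm sq}_t/(4\lambda)$. Using $\lambda H\le g_P(\lambda)$ and (2),
$$\mathbb E\mathcal R_T\le2Tg_P(\lambda)+\frac R{2\lambda}.\tag{4}$$
If $R\le HT$, choose $\lambda$ with $Tg_P(\lambda)=R/\lambda$. Both sides then equal $\Phi_P(T,R)$. If $R>HT$, then $\Phi_P(T,R)=HT$ and the claim is trivial. ∎

## 6. Computing the Weights

### 6.1 What Can Be Done Efficiently

Given the weights, an approximate solution of (3) suffices. Let $w_{\min}$ be the least positive weight, and let $d'$ be feasible with objective value within $\beta\lambda w_{\min}/6$ of the optimum. First-order optimality implies
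$$\sum_{x:\,w(x)>0} w(x)\,\varphi\big(d'(x)/\hat d(x)\big)\le w_{\min}/6,\qquad\varphi(z)=z-1-\ln z.$$
Hence $d'/\hat d\in[\frac12,2]$ on the support of $w$, and $\langle\hat d-d',\hat f\rangle\le\beta\lambda\|w\|_1$. The proof of Lemma 13 then applies to $d'$ with both error terms doubled. Convex optimization reaches this accuracy in polynomial time.

For $\lambda\le1/|X|$, Lemma 2 gives $w=\rho$ and an explicit $\nu$, both computable by dynamic programming. The large-$T$ rates in Corollary 6 and Theorem 8 are therefore attained in polynomial time. The rest of this section proves Theorem 10, which rules this out for general $T$.

### 6.2 The Hard Kernel

We encode a graph in a kernel. A policy that spells out a clique ends in a small set of states. Other behavior is spread over almost the whole state space.

Put $\alpha=\epsilon/3$. Fix $k\ge2$ and let $K=\binom k2$. Take a $k$-partite graph with disjoint parts $V_1,\dots,V_k\subseteq\mathbb Z_n$, where $n$ is a large prime. Throughout, $k$ and $\epsilon$ are constants and $n\to\infty$. Set
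$$b=\lfloor n^{1/k}\rfloor,\quad B=\lfloor n^{1/(3k)}\rfloor,\quad D=\lfloor B^{\alpha/(2K)}\rfloor,\quad\ell=\lceil40k/\alpha\rceil,\quad r=\lceil28k/\alpha\rceil,\quad N=B^r.$$
Since $B\ge n^{1/(4k)}$, we have $n^{7/\alpha}\le N\le n^{10/\alpha}$. These exponents do not depend on $k$.

We use the hash functions $\phi(y)=((a_1y+a_2)\bmod n)\bmod b$ with $a_1\ne0$. Under a random $\phi$, two distinct vertices collide with probability at most $1/b$ (Carter and Wegman, 1979).

Draw a uniformly random table $\Gamma:([B]\times\mathbb Z_n^2)\times[D]\to[B]$. An input $\xi\in[B]\times\mathbb Z_n^2$ is *heavy* for $W\subseteq[B]$ if $\Gamma(\xi,\sigma)\in W$ for at least $\ell$ values of $\sigma$.

**Lemma 14 (Expansion).** *With probability at least $1-1/n$, every $W$ with $|W|\le B^{1-\alpha}$ has at most $|W|$ heavy inputs.*

**Proof.** The empty set has no heavy inputs. For a fixed $W$, inputs are heavy independently, each with probability at most $(DB^{-\alpha})^\ell\le B^{-\alpha\ell/2}\le n^{-5}$. A union bound over $W$ and over $|W|+1$ inputs bounds the failure probability by $\sum_{j\ge1}B^j(Bn^2\cdot n^{-5})^{j+1}\le1/n$. ∎

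Fix such a table. The action set is $\mathbb Z_n^2$. An episode consists of $r$ *rounds*, each of which proceeds as follows.

1. The environment draws a fresh hash function $\phi$.
2. The learner's action encodes a vector $z\in\{0,\dots,b-1\}^k$, which is possible because $b^k\le n$. A register $o\in[B]$ is set to $1$.
3. For each of the $K$ pairs $i<j$ in turn, the learner names an edge $(y,y')\in V_i\times V_j$ with $\phi(y)=z_i$ and $\phi(y')=z_j$. The environment draws $\sigma\in[D]$ uniformly and sets $o\leftarrow\Gamma((o,y,y'),\sigma)$.

The final register value is the *output* of the round. Any illegal action leads to an absorbing sink.

A state records the outputs of the completed rounds, which we call its *prefix*. It also records the position within the current round and the current $\phi,z,o$. This working memory takes at most $n^4$ values and is erased after each round. At the last step, a trajectory that has avoided the sink is in one of the $N$ *final states* $[B]^r$. Thus
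$$H=r(K+2)+1,\qquad N\le|S|=O(n^4N)\le N^{1+\alpha}.$$

Let $U\subseteq[B]$ be the set of outputs that can occur when the named edges form a $k$-clique. Then $U=\emptyset$ if there is no clique, and $|U|\le D^K\le B^{\alpha/2}$ if there is exactly one. Put
$$\delta=K\ell/D+2K^2B^2/b=n^{-\Omega(1)}.$$

**Lemma 15 (One round).** *If $W\cap U=\emptyset$ and $|W|\le B^{1-\alpha}$, then under any policy a round has output in $W$ with probability at most $\delta$.*

**Proof.** Set $W_K=W$. For $e=K,\dots,1$, let $E_e$ be the set of inputs heavy for $W_e$, and let $W_{e-1}$ be the set of register values occurring in $E_e$. By Lemma 14, $|W_{e-1}|\le|E_e|\le|W_e|$. The set $Y$ of vertices occurring in $E_1,\dots,E_K$ therefore has size at most $2KB$. It does not depend on $\phi$, so $\phi$ is injective on $Y$ except with probability $2K^2B^2/b$.

Call the $e$-th register update *lucky* if its input is outside $E_e$ but its result is in $W_e$. Some update is lucky with probability at most $K\ell/D$.

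Suppose that the output is in $W$, no update is lucky, and $\phi$ is injective on $Y$. By backward induction, the $e$-th input lies in $E_e$ for every $e$. All named vertices thus lie in $Y$. Those in $V_i$ share the hash value $z_i$, so they coincide. The named edges then form a clique, and the output lies in $U$, a contradiction. ∎

**Lemma 16 (All rounds).** *If the graph has at most one $k$-clique, then $g_P(\lambda)\le Hr\delta+\lambda N^{2\alpha}$. If it has none, then every policy reaches any set $W$ of final states with probability at most $r\delta+|W|N^{\alpha-1}$.*

**Proof.** Let $v(o)=1$ for $o\in U$ and $v(o)=B^{\alpha-1}$ otherwise. Then $\|v\|_1\le2B^\alpha$.

Fix a policy and a prefix, and let $Q(o)$ be the conditional probability that the next round outputs $o$. The set $\{o:Q(o)>v(o)\}$ avoids $U$ and has size at most $B^{1-\alpha}$. By Lemma 15, it has probability at most $\delta$.

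Call a prefix $(o^1,\dots,o^i)$ *good* if each $o^j$ had conditional probability at most $v(o^j)$. A good prefix occurs with probability at most $\prod_jv(o^j)$. The trajectory ever has a prefix that is not good with probability at most $r\delta$. When $U=\emptyset$, this proves the second claim.

For the first claim, give weight $\prod_jv(o^j)$ to every pair whose state has prefix $(o^1,\dots,o^i)$. Give weight $H$ to the pairs at the sink. Every other state is visited at most once, so visit counts can exceed weights only at prefixes that are not good. The total excess is at most $Hr\delta$. Finally,
$$\|w\|_1\le n^2\big(H+(r+1)n^4(2B^\alpha)^r\big)=O(n^6N^\alpha)\le N^{2\alpha}.\qquad∎$$

### 6.3 Proof of Theorem 10

Let $m=D^{Kr}\le N^{\alpha/2}$ and $T=\lceil|S|^{1-\epsilon}\rceil\le2N^{1-2\alpha}$. Both $m$ and $|A|$ are at most $|S|^\epsilon$. If there is at most one clique, Lemma 16 gives (i) for a constant $\eta=\eta(k,\epsilon)>0$.

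Suppose the theorem fails for some learner. Then, for every $k$ and all large $n$, it has regret below $T/4$ on every $m$-sparse instance with such a kernel.

Consider the following test. Simulate the learner $40m$ times, for $T$ episodes each, with all rewards equal to zero. Let $W$ be the set of final states visited. Compute by dynamic programming the largest probability of reaching $W$, and accept if it is at least $1/2$.

*No clique.* We have $|W|\le80N^{1-3\alpha/2}$. By Lemma 16, the probability of reaching $W$ is at most $r\delta+80N^{-\alpha/2}=o(1)$. The test rejects.

*Exactly one clique.* Consider the policy that announces the clique's hash values and names its edges. It always ends in $U^r$, a set of size at most $m$. Let $\chi$ be the law of its final state.

Suppose that $\chi(W)<1/2$ before some simulation. The indicator of $U^r\setminus W$ is then an $m$-sparse reward with optimal value at least $1/2$. Under this reward the learner earns at least $T/4$ in expectation, and never more than $T$. It therefore visits $U^r\setminus W$ with probability at least $1/4$. Until that visit it sees only zero rewards, so the same holds in the simulation.

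Thus each simulation adds a new element of $U^r$ with probability at least $1/4$, until $\chi(W)\ge1/2$. This takes at most $4m$ simulations in expectation. By Markov's inequality, the test accepts with probability at least $0.9$.

*General graphs.* Make the graph $k$-partite by taking $k$ copies of its vertices, and isolate a clique in the manner of Valiant and Vazirani (1986). For each part, draw $j\in\{1,\dots,\lceil\log_2n\rceil+1\}$ uniformly and keep each of its vertices with probability $2^{-j}$.

Process the parts in order, and suppose that $a\ge1$ vertices of the current part lie in surviving cliques. With probability $\Omega(1/\log n)$ we have $a2^{-j}\in(\frac14,\frac12]$. Exactly one of these vertices is then kept with probability at least $1/8$. So if a clique exists, exactly one survives with probability $\Omega(\log^{-k}n)$.

Repeat the isolation and the test $O_k(\log^kn)$ times with the same table $\Gamma$, and accept if any test accepts. This decides $k$-Clique with bounded error. Since $N\le n^{10/\alpha}$, the running time is $O_k(n^c)$, where $c$ depends only on $\epsilon$ and the learner. This contradicts Assumption 4. ∎

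## 7. Discussion

The factor $|S||A|$ in the bound of Levy et al. (2023) can be replaced by the coverage profile, and no kernel allows a further improvement beyond factors of $H$. The improvement is available in polynomial time for large $T$, but not in general.

Three questions remain. We do not know whether the factor $H$ in Theorem 5(a) is necessary; our threshold for removing it in case (c) is at least exponential in $H$. We have not proved a kernel-wise lower bound for the $R^{\log}$ term of Theorem 8. Lastly, Theorem 10 determines the exponent of the computational gap in the number of episodes, but not the exponent of the gap in regret.

## Appendix A. Proofs

### A.1 Known Finite Classes (Theorem 7)

Let $\lambda$ attain $\Phi:=\Phi_P(\kappa T,L)$, and use contexts $c_t=t$.

Suppose first that $\Phi<4HL$. In each of the first $L$ episodes, let a fair coin decide whether a fixed action pays $1$ and the others pay $0$, or the reverse. This class has size $2^L$ and forces expected regret $HL/2\ge\Phi/8$.

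Now suppose that $\Phi\ge4HL$. Then $\lambda\le L/\Phi\le1/4$. Take the trap of Lemma 12, with prices $\frac12\mathbb 1_M$, and let $G(J)=V^\star(f_J)-H/2\in[0,H/2]$. Form $L$ blocks of $T_0=\lfloor T/L\rfloor\ge T/(2L)$ episodes, and use $f_0$ in any remaining episodes. Note that $T_0\,\mathbb EG(J)\ge\Phi/(4L)$.

Represent $J$ as $J(\theta)$ for $\theta$ uniform on $[0,1)$, assigning an interval to each value of $J$ in order of increasing $G$. Independently in each block, toss a fair coin.

- On heads, use $f_0$ throughout the block.
- On tails, draw $\theta$. In the $i$-th episode of the block use $f_{J_i}$, where $J_i=J\big((\theta+i/T_0)\bmod1\big)$.

A block has at most $T_0(|X|+1)+1\le2T|X|$ possible reward sequences, which gives the bound on $|\mathcal F|$. Each $J_i$ is distributed as $J$. Since $G(J(\theta))$ is monotone, comparing a Riemann sum with the integral gives, for every $\theta$,
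$$\sum_{i=1}^{T_0}G(J_i)\ge T_0\,\mathbb EG(J)-\frac H2\ge Y:=\frac\Phi{8L}.$$
Also $\lambda Y\le1/8$.

Fix a block and the history before it. Let $Z$ be the expected number of visits to $M$ in this block on heads. The regret on heads is $Z/2$.

Couple the runs on heads and tails until the first *hit*, meaning a visit to $M\cap J_i$ in episode $i$. The run on heads is independent of $\theta$, so its expected number of hits is at most $\lambda Z$. In particular, no hit occurs with probability at least $1-\lambda Z$.

On tails, an episode $i$ that starts before the first hit uses the same policy as on heads. If that policy has visit counts $d_i$, its regret is at least $G(J_i)-d_i(M\cap J_i)/2$. The other episodes have nonnegative regret. The expected regret on tails is therefore at least
$$(1-\lambda Z)Y-\lambda Z/2\ge Y-Z/4.$$
Averaging over the coin gives at least $Y/2$ per block, and $\Phi/16$ in total. ∎

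### A.2 Unknown Dynamics (Theorem 8)

We use subadditivity of the Hellinger distance (Foster et al., 2024, Lemma D.2; see Levy et al., 2026, Lemma 3.3). Let $P,P'$ be kernels with pairwise squared Hellinger distances $\Delta(x)$. For any policy $\pi$ and either $Q\in\{P,P'\}$, the squared Hellinger distance between the two trajectory laws is at most $7\langle d^\pi_Q,\Delta\rangle$.

As in Levy et al. (2026), this yields a change of measure. Applying $a\le2b+2(\sqrt a-\sqrt b)^2$ to trajectory probabilities gives, for all $\psi:X\to[0,1]$,
$$\langle d^\pi_{P'},\psi\rangle\le2\langle d_P^\pi,\psi\rangle+14H\langle d^\pi_Q,\Delta\rangle.\tag{5}$$

Fix an episode and drop the index $t$. Let $P$ be the true kernel, $g=g_P(\lambda)$ and $\hat g=g_{\widehat P}(\lambda)$. Let $\hat d$ and $\bar d$ be the visit counts of $\hat q$ and $\bar q$. The played policy has counts $\tilde d=(1-\lambda)\hat d+\lambda\bar d$ under $\widehat P$, and counts $d$ under $P$.

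*Step 1: The estimated profile.* By (5) with $\psi=\Delta/2$ and $Q=P$, we have $\langle\tilde d,\Delta\rangle\le30He^{\log}$. Next apply (5) to each atom $(\pi,J)$ of $\nu$, with $\psi=\mathbb 1_J$ and $Q=\widehat P$. Since $\nu$ is also feasible in (1) for $P$, and $\bar d\le\tilde d/\lambda$,
$$\hat g\le2g+14H\langle\bar d,\Delta\rangle\le2g+420H^2e^{\log}/\lambda.$$

*Step 2: The model error.* Let
$$u(x)=|f_\star(x)-\hat f(x)|+H\cdot\mathrm{TV}\big(P(\cdot\mid x),\widehat P(\cdot\mid x)\big)\le2H=\beta.$$
Since $\mathrm{TV}^2\le\Delta$, we have $\langle d,u^2\rangle\le2e^{\rm sq}+2H^2e^{\log}$. Using $\hat d\le2\tilde d$, and (5) with $\psi=u^2/\beta^2$ and $Q=P$,
$$\langle\hat d,u^2\rangle\le8e^{\rm sq}+120H^3e^{\log}.$$

*Step 3: The regret.* By the value-difference lemma, the true and estimated values of any policy $\pi$ differ by at most $\langle d^\pi_Q,u\rangle$, for either $Q\in\{P,\widehat P\}$. Taking $Q=\widehat P$ for an optimal policy and applying Lemma 13,
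$$V^\star\le\langle\hat d,\hat f\rangle+2H\hat g+\frac{\langle\hat d,u^2\rangle}{8H\lambda}.$$
Taking $Q=P$ for the played policy and using $u\le2H\lambda+u^2/(8H\lambda)$,
$$\langle\hat d,\hat f\rangle\le\lambda H+\langle\tilde d,\hat f\rangle\le\langle d,f_\star\rangle+3H^2\lambda+\frac{\langle d,u^2\rangle}{8H\lambda}.$$
Combine these with Steps 1 and 2 and with $\lambda H\le g$. The regret of the episode is at most
$$7Hg+\frac{2e^{\rm sq}}{H\lambda}+\frac{860H^3e^{\log}}\lambda.$$
Summing over episodes and applying (2) completes the proof. ∎

### A.3 Equal Weights (Proposition 9)

Let $A=\{0,1\}$. From $s_0$, either action leads to a state $s_1$ with probability $1/2$, and to each of $n$ other states with probability $1/(2n)$. Then $C_P=4$. Let $f_0$ pay $1/2$ for action $0$ and nothing for action $1$.

OMG-CMDP! maximizes the estimated value plus $\gamma^{-1}\sum\ln q_h(s,a)$, where the sum is over reachable triples. Here the program separates across states. If $\hat f=f_0$, the mass $y$ on action $1$ at a state of probability $z$ satisfies $1/y=\gamma/2+1/(z-y)$. Hence
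$$\min\{1/\gamma,z/4\}\le y\le\min\{2/\gamma,z/2\}.$$

If $f_\star=f_0$ and the oracle is exact, the $n$ light states contribute regret at least $\frac T2\min\{n/\gamma,1/8\}$.

Suppose instead that $f_\star=f_0+\mathbb 1_{\{(s_1,1)\}}$, and use the oracle of Section 5.2. While it outputs $f_0$, each episode costs the learner at least $1/8$, and adds at most $2/\gamma$ to the oracle's expected regret. By Markov's inequality, this phase lasts at least $\min\{T,\gamma R/8\}$ episodes with probability at least $1/2$. The expected regret is at least $\frac1{16}\min\{T,\gamma R/8\}$.

The first instance proves the claim when $\gamma\le\sqrt{nT/R}$, and the second proves it otherwise. ∎
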